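# On the Uniform-PAC Sample Complexity of Misspecified Discounted Linear Kernel MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted MDPs whose transition kernel lies at an unknown distance $\zeta$ from a $d$-dimensional linear kernel model. Polynomial guarantees under misspecification stop at accuracy about $\sqrt d\,\zeta$. We determine what a uniform-PAC algorithm can do below this floor. Our algorithm, Tree-UCLK, has sample complexity $\widetilde O(d^2/((1-\gamma)^4\epsilon^2))$ above the floor and keeps improving down to accuracy of order $\zeta$. Below the floor its sample complexity is

$$\exp\Big(\widetilde O\big((\sqrt d\,\zeta/\epsilon)^{\max\{2,\nu\}}\big)\Big),\qquad \nu=\frac{\log 2}{\log(1/\gamma)},$$

whatever the numbers of states and actions. We prove that the exponent $\max\{2,\nu\}$ is optimal among algorithms with a $\mathrm{poly}(d)\,\widetilde O(1/\epsilon^2)$ guarantee on well-specified MDPs. If $\zeta$ is known, the optimal exponent is $2$. Not knowing $\zeta$ therefore raises the exponent exactly when $\gamma>1/\sqrt2$, and it then becomes the half-life of the discount.

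## 1. Introduction

A uniform-PAC algorithm bounds its number of $\epsilon$-suboptimal steps for all $\epsilon$ at once (Dann et al., 2017). Chen et al. (2022) brought this criterion to infinite-horizon discounted linear kernel MDPs. Their algorithm UPAC-UCLK has sample complexity

$$\widetilde O\Big(\frac{d^2+d\log(1/\delta)}{(1-\gamma)^4\epsilon^2}+\frac1{(1-\gamma)^6\epsilon^2}\Big).$$

The appeal of this guarantee is that the agent never stops improving.

The guarantee assumes that the kernel is exactly linear. If it is only $\zeta$-close to linear, least squares magnifies the error by about $\sqrt d$, and polynomial sample complexity is impossible much below accuracy $\sqrt d\,\zeta$ (Du et al., 2020; Lattimore et al., 2020). We call this accuracy the *floor*. Yet for fixed $\gamma$ the model class contains a model whose optimal policy is $O(\zeta)$-optimal, and a uniform-PAC agent has an infinite lifetime in which to approach that accuracy. This leads us to ask:

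*Can an algorithm keep the uniform-PAC guarantee on well-specified MDPs and still improve below the floor on misspecified ones? If so, at what rate?*

We show that it can, and we find the rate. Our contributions are the following.

- We give an algorithm, Tree-UCLK, that is not told $\zeta$. Above the floor it satisfies the bound of Chen et al. (2022) without the $(1-\gamma)^{-6}$ term. Below the floor, down to accuracy of order $\zeta$, the logarithm of its sample complexity is $\widetilde O((\sqrt d\zeta/\epsilon)^{\max\{2,\nu\}})$.
- We prove a lower bound with the same exponent. More generally, if the rate on well-specified MDPs is $\epsilon^{-p}$ with $p\ge2$, both bounds hold with $\nu=\log\frac p{p-1}\big/\log\frac1\gamma$. A deterministic algorithm with such a rate can make infinitely many mistakes below the floor.
- When $\zeta$ is known, the optimal exponent is $2$ for every $\gamma$. So adaptation to $\zeta$ leaves the exponent unchanged if and only if $p\ge1/(1-\gamma^2)$.

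Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 give the algorithm and the results. Section 6 outlines the analysis, Section 7 concludes, and the appendices contain the full proofs.

**Notation.** Let $H=1/(1-\gamma)$, $L=\log(4/\delta)$ and $\iota=\log(2dH^2L/\epsilon)$. The symbol $\widetilde O$ hides powers of $\iota$, and constants may depend on $p$. A subscript $\gamma$ lets the constants and the powers depend on $\gamma$ too. For a distribution $P$ on states, $Pf$ is the mean of $f$. A *test function* is a map $f:\mathcal S\to[0,1]$. The total variation distance is $\|P-P'\|=\max_f|Pf-P'f|$, with $f$ ranging over test functions.

## 2. Related Work

### 2.1. Misspecified Linear Models

Regret bounds with an additive misspecification term appear in Jin et al. (2020) and Lattimore et al. (2020). Later work adapts to unknown $\zeta$ at little cost, in contextual bandits (Foster et al., 2020) and episodic linear MDPs (Vial et al., 2022; Zhang et al., 2024). For large action spaces, all of these results concern accuracies at or above the floor.

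Below the floor, nearly orthogonal features force $\exp(\Omega(d\zeta^2/\epsilon^2))$ samples (Du et al., 2020; Lattimore et al., 2020). Theorem 5.3(a) only transfers that construction to our setting. Szita & Szepesvári (2011) studied learners that may abstain when the approximation error is known, and derived PAC bounds for discounted MDPs from them. Our estimators are of this type. To our knowledge, no earlier work gives uniform-PAC rates below the floor, or an exponent of $\sqrt d\zeta/\epsilon$ that depends on the discount.

### 2.2. Uniform-PAC Guarantees and Randomized Exploration

He et al. (2021) obtained uniform-PAC bounds with linear features by splitting the data into levels. Chen et al. (2022) extended this approach to discounted MDPs, and Wu et al. (2023) to classes of bounded eluder dimension. All three assume a correct model.

Cohen et al. (2019) obtained almost sure convergence in general environments by deciding afresh at each step, with vanishing probability, whether to continue exploring. We use the same idea. Sukenik & Merlis (2026) showed that bandit algorithms need randomization to have finite expected sample complexity. Trade-offs between the regret on a small model and on a larger one are known in model selection (Zhu & Nowak, 2022), where they are polynomial.

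## 3. Preliminaries

The MDP has finite but arbitrarily large spaces $\mathcal S$ and $\mathcal A$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and a discount $\gamma\in(0,1)$. We write $x=(s,a)$ for a pair, $\mathbb P_x$ for its unknown next-state distribution, and $x_t=(s_t,a_t)$.

The agent follows a single trajectory and draws $a_t$ from a distribution determined by $(s_1,a_1,\dots,s_t)$. Let $\mathbb E_t$ be expectation given this history, and let $V^*,Q^*$ be the optimal value functions. Define

$$V_t^\pi(s_t)=\mathbb E_t\sum_{n\ge0}\gamma^nr(x_{t+n}),\qquad \Delta_t=V^*(s_t)-V_t^\pi(s_t),\qquad N_\epsilon=\#\{t:\Delta_t>\epsilon\}.$$

A uniform-PAC bound is a bound on $N_\epsilon$ that holds for all $\epsilon$ on one event of probability at least $1-\delta$. Since $V^\pi_{t+1}\le V^*$,

$$\Delta_t\ge\mathbb E_t[V^*(s_t)-Q^*(x_t)].\tag{3.1}$$

The agent knows a feature map $\phi(s'|x)\in\mathbb R^d$. As in Zhou et al. (2021) and Chen et al. (2022), the vector $\phi_f(x)=\sum_{s'}\phi(s'|x)f(s')$ has norm at most $\sqrt d$ for every test function $f$. Let $\mathcal B$ be the set of $\theta$ with $\|\theta\|_2\le\sqrt d$ such that $P_x^\theta=\langle\phi(\cdot|x),\theta\rangle$ is a distribution for every $x$. We assume that $\mathcal B$ is nonempty.

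**Definition 3.1 (Misspecification).** The misspecification of the MDP is $\zeta=\min_{\theta\in\mathcal B}\max_x\|\mathbb P_x-P_x^\theta\|$, and $\theta^*$ denotes a minimizer. The MDP is *well-specified* if $\zeta=0$.

## 4. Proposed Algorithm

Tree-UCLK keeps a tree of estimators, called *nodes*. At any time, a node of depth $j$ *knows* some pairs. For each of them it holds a closed set of next-state distributions of diameter at most $2\cdot2^{-j}$. Put

$$\iota_j=40\big(j+\log(d+L)\big),\qquad\lambda_j=6\sqrt{d\iota_j}.$$

The *trunk* has one node at each depth $j\ge1$. Level $l\ge0$ stands for the guess $\zeta\le2^{-l}$. Let $h_l$ be the largest $j\ge1$ with $2^{-l}\le2^{-j}/\lambda_j$, or $0$ if there is none.

*Chain $l$* consists of the first $h_l$ trunk nodes, followed by its own *branch nodes* $(l,j)$ for $h_l<j\le l-5$. Since $\lambda_j>32$, it has $\max\{l-5,0\}$ nodes. Chain $\infty$ is the trunk. The ancestors of a node are the nodes before it on a chain. A node *reports* its set at $x$ if it and all its ancestors know $x$.

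If the last node of chain $l$ that reports at $x$ at time $t$ has depth $j$, let $\mathcal P_t^l(x)$ be its set and let $e_t^l(x)=2^{-j}$. If none reports, $\mathcal P_t^l(x)$ contains all distributions and $e_t^l(x)=1$.

**Algorithm 1: Tree-UCLK.** Input: confidence $\delta$ and exponent $p\ge2$.

1. Set $J_0\leftarrow\infty$. For $t=1,2,\dots$, repeat Lines 2 to 6.
2. Let $J_t$ be the largest $l\le J_{t-1}$ such that, at every pair, the sets reported on chains $0,\dots,l$ have a common element.
3. Compute $Q_t$ and $V_t$ from (4.1).
4. For each finite $l$ with $6\le l\le J_t$, compute $a_t^l$ and $q_t^l$ from (4.2) and (4.3).
5. Play $a_t^l$ with probability $q_t^l$. With the remaining probability, play a maximizer of $Q_t(s_t,\cdot)$.
6. *Feed* $(x_t,s_{t+1})$ to each node that does not know $x_t$ but whose ancestors all do.

### 4.1. Planning (Lines 2 and 3)

Line 2 discards a level once the reports refute its guess, in the spirit of Lepski (1991). With $\mathcal P_t=\mathcal P_t^{J_t}$, Line 3 solves the extended value iteration equations used by Zhou et al. (2021):

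$$Q_t(x)=r(x)+\gamma\max_{P\in\mathcal P_t(x)}PV_t,\qquad V_t(s)=\max_aQ_t(s,a).\tag{4.1}$$

### 4.2. Exploration (Lines 4 and 5)

An overconfident planner may never collect the data that would refute it. Each level therefore has an explorer. Let $\bar e_t^l=\min\{e_t^l,2^{-h_l}\}$, and solve

$$W_t^l(s)=\max_a\Big[\bar e_t^l(s,a)+\gamma\max_{P\in\mathcal P_t^l(s,a)}PW_t^l\Big].\tag{4.2}$$

Then $0\le W_t^l\le H2^{-h_l}$. Let $a_t^l$ attain the maximum at $s_t$. The *bin* of step $t$ at level $l$ is $\lfloor2^lW_t^l(s_t)/H\rfloor$. If $n_t^l$ counts the steps up to and including $t$ that have this bin, we set

$$q_t^l=4^{-l}(n_t^l)^{-1/p}.\tag{4.3}$$

These probabilities sum to less than one.

### 4.3. Estimation (Line 6)

**Trunk node of depth $j$.** This node runs ridge regression with regularizer $1$. It regresses on arbitrary test functions, as in Zhang et al. (2021), and updates lazily, as in Abbasi-Yadkori et al. (2011). It keeps a copy $(\bar\Sigma,\bar\theta)$ of its Gram matrix and estimate $(\Sigma,\widehat\theta)$, and *refreshes* the copy whenever $\det\Sigma>2\det\bar\Sigma$. It knows $x$ if

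$$\|\phi_f(x)\|_{\bar\Sigma^{-1}}\le\tau_j:=\frac{2^{-j}}{4\sqrt{(d+L)\iota_j}}\quad\text{for all test functions }f.$$

Its set then consists of the distributions $P$ with $|Pf-\langle\bar\theta,\phi_f(x)\rangle|\le2^{-j}$ for all $f$. When fed $(x,s')$, it picks an $f$ that violates the displayed inequality and adds the sample $(\phi_f(x),f(s'))$.

An unfed trunk node knows nothing, since $f\equiv1$ gives $\|\phi_f(x)\|_2\ge1/\sqrt d>\tau_j$. Hence only finitely many nodes report at any time, and Line 2 is well defined.

**Branch node $(l,j)$.** This node runs a sequential Scheffé tournament (Devroye & Lugosi, 2001). Put $z=2^{-l}$, $\rho=2^{-j}$ and $B=\lceil z^{-2}(d\log(3d/z)+L+2l)\rceil$. Its *survivors* start as a Euclidean $(z/\sqrt d)$-net in $\mathcal B$ with at most $(3d/z)^d$ points.

The node knows $x$ if $\|P_x^\theta-P_x^{\theta'}\|\le\rho$ for all survivors $\theta,\theta'$. Its set then consists of the distributions within $2z$ of $P_x^\theta$ for some survivor $\theta$. The diameter is at most $\rho+4z\le2\rho$.

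When the node is fed $(x,s')$, every two survivors $\theta,\theta'$ (taken in a fixed order) with $\|P_x^\theta-P_x^{\theta'}\|>6z$ play one round. The score is $f(s')-\frac12(P_x^\theta f+P_x^{\theta'}f)$, where the test function $f$ maximizes $P_x^\theta f-P_x^{\theta'}f$. After their $B$-th round, $\theta'$ is removed if their total score is positive, and $\theta$ is removed otherwise.

## 5. Main Results

For $p\ge2$, define

$$\nu=\frac{\log\big(p/(p-1)\big)}{\log(1/\gamma)}.$$

**Theorem 5.1.** There are constants $C$ and $C_\gamma$ such that, on any MDP, Algorithm 1 satisfies the following with probability at least $1-\delta$, for all $\epsilon\in(0,H]$ simultaneously.

(a) If $\epsilon\ge CH^3\sqrt{d\iota}\,\zeta$, then

$$N_\epsilon=\widetilde O\Big(\frac{H^4d(d+L)}{\epsilon^2}+\Big(\frac{H^2}\epsilon\Big)^p\Big).$$

(b) If $\epsilon\ge C_\gamma\zeta$, then

$$\log(1+N_\epsilon)=\widetilde O_\gamma\Big(1+(\sqrt d\,\zeta/\epsilon)^{\max\{2,\nu\}}\Big).$$

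If instead a positive upper bound $\zeta\le1$ on the misspecification is known, and Line 1 sets $J_0=\lfloor\log_2(1/\zeta)\rfloor$, then (b) holds with exponent $2$.

**Remark 5.2.** For $p=2$ and $\zeta=0$, part (a) covers every $\epsilon$ and gives the bound of Chen et al. (2022) without its $H^6$ term. So part (b) is obtained at no cost in that bound.

**Theorem 5.3.** Let $d\ge2$, $0<\zeta\le d^{-1/2}$, $\epsilon\in(0,1]$ and $R=\sqrt d\,\zeta/\epsilon$. An *instance* below is an MDP with $d$ features and misspecification at most $\zeta$.

(a) There are $C_\gamma,c_\gamma>0$ with the following property. If $R\ge C_\gamma$, then every algorithm, even one told $\zeta$ and $\epsilon$, has an instance on which $\log N_\epsilon\ge c_\gamma R^2$ with probability greater than $1/2$.

(b) Let $K\ge1$ and $\beta\ge0$. Suppose that on every well-specified MDP with $d$ features, an algorithm satisfies

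$$N_y\le Ky^{-p}\log^\beta(e/y)\quad\text{for all }y\in(0,1]\tag{5.1}$$

with probability at least $3/4$. Put $\Lambda=\log(eK/\epsilon)$. There are $C,c>0$, depending only on $\gamma,p,\beta$, such that if $R\ge C\sqrt\Lambda$, then on some instance

$$\log N_\epsilon\ge c\,\Lambda^{1-\nu/2}R^\nu$$

with probability greater than $1/2$. If the algorithm is deterministic, the conclusion improves to $N_\epsilon=\infty$.

Algorithm 1 with $\delta=1/4$ satisfies (5.1) with $K=\mathrm{poly}(d)$, so the two theorems match.

**Corollary 5.4.** Fix $\gamma$, $p\ge2$, $\delta=1/4$, $\alpha\ge1/2$ and $\sigma\in(0,1/2)$. Let $d\to\infty$ with $\zeta=d^{-\alpha}$ and $\epsilon=d^{1/2-\sigma}\zeta$. Among algorithms that satisfy (5.1) with $K=\mathrm{poly}(d)$ and constant $\beta$, the optimal worst-case bound on $N_\epsilon$ is

$$\exp\big(d^{\,\sigma\max\{2,\nu\}+o(1)}\big).$$

Among algorithms that are told $\zeta$ and are not subject to (5.1), it is $\exp(d^{\,2\sigma+o(1)})$.

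**Remark 5.5.** The two exponents agree exactly when $p\ge1/(1-\gamma^2)$. At $p=2$ this means $\gamma\le1/\sqrt2$, while $\gamma=0.99$ gives $\nu\approx69$. The instance in Theorem 5.3(b) has only $O_\gamma(\log(e/\epsilon))$ states and $\mathrm{poly}(K/\epsilon)$ actions, so a tabular algorithm learns it with polynomially many mistakes. It is hard only because of the promise (5.1).

**Remark 5.6.** The condition $\epsilon\ge C_\gamma\zeta$ is necessary up to the constant. For $\epsilon\le c_\gamma\zeta$, no bound independent of $|\mathcal S|$ and $|\mathcal A|$ exists (see Appendix A.2).

## 6. Proof Sketch of the Main Results

Call a node *correct* if, at all times and at every pair $x$ that it knows, its set contains $\mathbb P_x$. The counting bounds in the first two lemmas hold on every trajectory, whether or not the node is correct.

**Lemma 6.1.** The trunk node of depth $j$ is fed at most $64d(d+L)\iota_j^24^j$ times and refreshes at most $2d\iota_j$ times. If $\zeta\le2^{-j}/\lambda_j$, it is correct with probability at least $1-e^{-L-j}$.

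**Lemma 6.2.** The branch node $(l,j)$ is fed at most $\exp\big(O(\iota_l^2(1+d4^{j-l}))\big)$ times. If $\zeta\le2^{-l}$, it is correct with probability at least $1-e^{-L-2l}$.

Let $\mathcal E$ be the event that all nodes meeting these conditions on $\zeta$ are correct. Then $\Pr(\mathcal E)\ge1-2e^{-L}$. Call a finite level $l$ *valid* if $6\le l\le J_0$ and $\zeta\le2^{-l}$. On $\mathcal E$, a valid level satisfies, for all $t$ and $x$,

$$J_t\ge l,\qquad\mathbb P_x\in\mathcal P_t^l(x),\qquad\mathcal P_t(x)\cap\mathcal P_t^l(x)\ne\emptyset.\tag{6.1}$$

The next lemma shows that a valid explorer sees any failure of optimism.

**Lemma 6.3.** On $\mathcal E$, every valid level satisfies $V^*-V_t\le2HW_t^l\le2H^22^{-h_l}$.

The planner corrects its own overestimates.

**Lemma 6.4.** On $\mathcal E$, outside an event of probability $e^{-L}$, the following holds for every integer $g\ge1$. Put $\epsilon_0=H2^{-g}$ and $u=\lceil\log_2(20H^3/\epsilon_0)\rceil$. Let $N^+$ count the steps with $V_t(s_t)-V_t^\pi(s_t)>\epsilon_0$. Then for every valid $l\ge u+5$,

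$$\log(1+N^+)=\widetilde O(1+d4^{u-l}).$$

If also $h_l\ge u$, then $N^+=\widetilde O\big(H^4d(d+L)/\epsilon_0^2+(H^2/\epsilon_0)^p\big)$. Here $\iota$ is evaluated at $\epsilon_0$.

Underestimates are corrected by the explorers, and this is where $\nu$ enters.

**Lemma 6.5.** There is a constant $C'_\gamma\ge1$ with the following property. Fix a valid level $l$. On $\mathcal E$, outside an event of probability $e^{-L}$, every $w\in\{2^{-1},2^{-2},\dots\}$ with $w\ge C'_\gamma2^{-l}$ satisfies

$$\log\big(1+\#\{t:W_t^l(s_t)\ge w\}\big)\le\iota_l^{O_\gamma(1)}\big(1+\sqrt d\,2^{-l}/w\big)^{\max\{2,\nu\}}.$$

*Proof sketch of Theorems 5.1 and 5.3.* Take $p=2$. An exploratory step either reaches an uncertain pair or multiplies $W$ by about $1/\gamma$ in expectation. To keep the $1/\epsilon^2$ rate, the agent explores on only about $\sqrt n$ of $n$ opportunities. Each further step between the agent and the uncertain pair therefore doubles the logarithm of the waiting time.

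Resolving uncertainty of size $\rho\le\sqrt d\zeta$ takes about $\exp(d\zeta^2/\rho^2)$ samples. Such uncertainty matters at accuracy $\epsilon$ from $m$ steps away, where $\gamma^m\rho=\epsilon$, so that $2^m=(\rho/\epsilon)^\nu$. This suggests

$$\log N_\epsilon\approx\max_{\epsilon\le\rho\le\sqrt d\zeta}\ \frac{d\zeta^2}{\rho^2}\Big(\frac\rho\epsilon\Big)^\nu=(\sqrt d\zeta/\epsilon)^{\max\{2,\nu\}}.$$

The two parts of Theorem 5.3 realize the two endpoints of this maximum. In part (b), each step toward the uncertain pair carries a small toll, and (5.1) limits how often the agent can pay it.

## 7. Conclusions

A uniform-PAC algorithm for discounted linear kernel MDPs can pass the $\sqrt d\zeta$ floor without knowing $\zeta$ and without losing its $1/\epsilon^2$ rate. The optimal exponent below the floor is the larger of $2$ and the half-life of the discount. Our bounds match up to polylogarithmic factors in $\log N_\epsilon$, for fixed $\gamma$. We have not optimized the powers of $H$, and Tree-UCLK is not computationally efficient. Both remain open.

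## A. Proof of the Main Results

### A.1. Proof of Theorem 5.1

If $\zeta>0$, let $l^*=\lfloor\log_2(1/\zeta)\rfloor$. We work on $\mathcal E$, outside the exceptional event of Lemma 6.4 and, if $l^*$ is valid, that of Lemma 6.5 for $l^*$. This has probability at least $1-4e^{-L}=1-\delta$.

Given $\epsilon$, choose $\epsilon_0=H2^{-g}\in(\epsilon/4,\epsilon/2]$, and let $u$ and $N^+$ be as in Lemma 6.4. Let $N^-$ count the steps with $V^*(s_t)-V_t(s_t)>\epsilon_0$. Then $N_\epsilon\le N^++N^-$.

(a) Take $l=\lceil u+\log_2\lambda_u\rceil$, so that $h_l\ge u$ and $l\ge u+5$. Since $\iota_u=O(\iota)$, the hypothesis with $C$ large gives $\zeta\le2^{-u}/(2\lambda_u)\le2^{-l}$. So $l$ is valid. Lemma 6.3 gives $N^-=0$, and Lemma 6.4 bounds $N^+$.

(b) Take $l=l^*$, and $C_\gamma$ large enough that $l\ge u+5$ and $2^{-g-1}\ge C'_\gamma2^{-l}$. Lemma 6.4 gives $\log(1+N^+)=\widetilde O_\gamma(1+d\zeta^2/\epsilon^2)$.

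If the hypothesis of (a) holds, which includes the case $\zeta=0$, then (b) follows from (a). Otherwise $l=O(\iota)$ and $\iota_l=O(\iota)$. By Lemma 6.3, each step counted by $N^-$ has $W_t^l(s_t)\ge2^{-g-1}$. Lemma 6.5 with $w=2^{-g-1}$ completes the proof.

Finally, suppose $J_0=l^*$. Then $J_t=l^*$ and $\mathbb P_x\in\mathcal P_t(x)$ throughout. Hence $V_t\ge V^*$ and $N^-=0$, and only the bound on $N^+$ remains. ∎

### A.2. Proof of Theorem 5.3

**Part I: The instances.** Fix integers $m\ge0$ and $M\ge2$, and $\mu\in(0,1/2]$. The states are $0,\dots,m,\oplus,\ominus$, and the initial state is $m$. The actions are *quit* and the arms $1,\dots,M$. Put $c_i=\mu\gamma^{i+1}/(8(i+1)^2)$.

- In state $i$, quitting pays $1/2$ and leads to $m$.
- In state $i$, an arm pays $1/2-c_i$. It leads to $i-1$ if $i\ge1$, and to $\oplus$ or $\ominus$ if $i=0$. We call the latter move a *probe*.
- Every action pays $1$ in $\oplus$ and $0$ in $\ominus$, and leads to $m$.

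Under the kernel $\mathbb P^0$, each probe reaches $\oplus$ with probability $1/2$. The kernel $\mathbb P^j$ differs only in that a probe with arm $j$ does so with probability $(1+\mu)/2$. The two trajectory laws therefore agree on histories that contain no probe with arm $j$.

Choose unit vectors $v_1,\dots,v_M\in\mathbb R^{d-1}$ with $|\langle v_a,v_j\rangle|\le2\sqrt{\log M/(d-1)}$ for $a\ne j$. Normalized random sign vectors work with positive probability, by Hoeffding's inequality and a union bound.

Let the first feature be $\mathbb P^0$. The other $d-1$ features vanish except on probes. For arm $a$ they equal $v_a/2$ at $\oplus$ and $-v_a/2$ at $\ominus$. Then $\|\phi_f\|_2^2\le5/4\le d$, and $\mathbb P^0$ is well-specified. Both $(1,0)$ and $(1,\mu v_j)$ lie in $\mathcal B$, so the misspecification of $\mathbb P^j$ is at most

$$\mu\min\big\{1/2,\sqrt{\log M/(d-1)}\big\}.\tag{A.1}$$

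Call $V^*(s)-Q^*(s,a)$ the gap of $a$ in $s$. Under $\mathbb P^0$, the Bellman equation gives $V^*(i)=H/2$, so an arm has gap $c_i$ in state $i$. Under $\mathbb P^j$, consider walking from $m$ to $0$, probing with $j$, and then quitting forever. This shows that

$$V^*(m)-\frac H2\ge\frac{\mu\gamma^{m+1}}2-\sum_{i=0}^m\gamma^{m-i}c_i\ge\frac{\mu\gamma^{m+1}}4.$$

Hence, under $\mathbb P^j$,

$$V^*(m)-Q^*(m,\text{quit})=(1-\gamma)\big(V^*(m)-H/2\big)\ge\frac{\mu\gamma^{m+1}}{4H}.\tag{A.2}$$

State $m$ is visited at least once in every $m+2$ steps.

**Part II: Proof of (a).** Take $m=0$, $\mu=9H\epsilon/\gamma$ and $M=\lfloor\exp((d-1)\zeta^2/\mu^2)\rfloor$. Since $\epsilon\le1/R$, a large $C_\gamma$ ensures $\mu\le1/2$ and $M\ge100$. By (A.1) the misspecification is at most $\zeta$.

Consider the first $n=\lfloor M/10\rfloor$ visits to state $0$. For some arm $j$, the conditional probabilities of playing $j$ at these visits have expected sum at most $1/10$ under $\mathbb P^0$. By Markov's inequality, with probability at least $0.7$, arm $j$ is played at none of them and all these probabilities are at most $1/2$. This event has the same probability under $\mathbb P^j$.

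Under $\mathbb P^j$, the other arms have gap at least $\gamma\mu/2$, and quitting obeys (A.2). By (3.1), all $n$ visits have $\Delta_t\ge\gamma\mu/(8H)>\epsilon$. This proves (a).

If $\epsilon\le c_\gamma\zeta$ with $c_\gamma$ small, then $\mu\le\min\{1/2,2\zeta\}$, and (A.1) permits any $M$. This proves Remark 5.6.

**Part III: Proof of (b).** Put $\chi=p/(p-1)=\gamma^{-\nu}$ and $X=C_1\Lambda$, where $C_1\ge2$ is chosen below. Set

$$n_i=\exp\big(X(\chi^i+1)\big),\qquad M=\lceil10n_0\rceil,\qquad\mu=\zeta\sqrt{(d-1)/\log M}.$$

Then $\mu\le1/2$, and the misspecification is at most $\zeta$. Let $m$ be the largest integer with $\mu\gamma^{m+1}/(8H)>\epsilon$. We have $m\le H\log(1/\epsilon)$. Also $m\ge1$ when $R\ge C\sqrt\Lambda$ with $C$ large relative to $C_1$.

Work first under $\mathbb P^0$. For $1\le i\le m$, let $D_i$ be the first $\lfloor n_i\rfloor$ visits to state $i$, or all visits if there are fewer. Let $A_i$ count the steps of $D_i$ at which an arm is played. Let $S_i$ be the sum over $D_i$ of the conditional probabilities of playing an arm. On the event (5.1), inequality (3.1) gives

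$$c_iS_i\le\sum_{t\in D_i}\min\{\Delta_t,1\}\le\int_0^1\min\{n_i,N_y\}\,dy\le2Kn_i^{1/\chi}(1+\log n_i)^\beta.$$

The last step splits the integral at $y=n_i^{-1/p}$. We also have

$$n_i^{1/\chi}=n_{i-1}e^{-X/p},\qquad c_i\ge\frac{\epsilon}{(i+1)^2},\qquad1+\log n_i\le3X2^m.$$

Because $m\le H\Lambda$, a large enough $C_1=C_1(\gamma,p,\beta)$ makes $e^{X/p}\ge20K(m+1)^4(3X2^m)^\beta/\epsilon$. Then

$$S_i\le\bar S_i:=\frac{n_{i-1}}{10(i+1)^2}\qquad(1\le i\le m).$$

Count only those arm plays in $D_i$ at which the running sum of conditional probabilities, including the current one, is at most $\bar S_i$. This count has mean at most $\bar S_i$, and it equals $A_i$ when $S_i\le\bar S_i$. By Markov's inequality,

$$\sum_{i=1}^m\Pr(A_i>n_{i-1},\ S_i\le\bar S_i)\le\sum_{i\ge1}\frac1{10(i+1)^2}<0.07.$$

So with probability at least $0.68$ we have $S_m\le n_m/40$ and $A_i\le n_{i-1}$ for all $i$.

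Let $T=\max D_m$. State $i-1$ is entered only by playing an arm in state $i$. By downward induction, each state $i$ is then visited at most $n_i$ times up to $T$. Hence the event

$$E=\{S_m\le n_m/40,\text{ and at most }n_0\text{ probes precede }T\},$$

which is determined by the history at time $T$, has probability at least $0.68$.

Averaging over the arms gives a $j$ such that, with probability at least $0.68(1-n_0/M)>1/2$, the event $E$ occurs and no probe with $j$ precedes $T$. The same holds under $\mathbb P^j$.

On $E$, the agent quits with conditional probability at least $1/2$ at no fewer than $\lfloor n_m\rfloor-n_m/20\ge n_m/2$ steps of $D_m$. By (3.1) and (A.2), each of them has $\Delta_t>\epsilon$. The maximality of $m$ now gives

$$\log N_\epsilon\ge X\gamma^{-m\nu}\ge X\Big(\frac{\gamma^2\mu}{8H\epsilon}\Big)^\nu\ge c\,\Lambda^{1-\nu/2}R^\nu.$$

For a deterministic algorithm, keep $\mu$ and $M$ but take $m=1$. Under $\mathbb P^0$, each arm played in state $1$ has $\Delta_t\ge c_1>\epsilon/4$. On the event (5.1) there are at most $n_0$ such plays in total, if $C_1$ is large. By the same averaging, for some $j$, with probability greater than $1/2$ the agent never probes with $j$ and quits in state $1$ infinitely often. Under $\mathbb P^j$ this gives $N_\epsilon=\infty$. ∎

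## B. Proof of Lemmas in Section 6

### B.1. Proof of Lemma 6.1

Before each feed, $\Sigma\succeq\bar\Sigma$ and $\det\Sigma\le2\det\bar\Sigma$, so $\Sigma\preceq2\bar\Sigma$. Each feed therefore multiplies $\det\Sigma$ by at least $1+\tau_j^2/2\ge e^{\tau_j^2/4}$. After $n$ feeds, the trace bound gives $\det\Sigma\le(1+n)^d$. Thus

$$n\le c\log(1+n),\qquad c=4d/\tau_j^2=64d(d+L)\iota_j4^j.$$

Since $\log(1+n)\le\sqrt n$, we get $n\le c^2$, and then $\log(1+n)\le3\log c\le\iota_j$. So $n\le c\iota_j$ and $\log\det\Sigma\le d\iota_j$. These give both counts.

Each response equals $\langle\theta^*,\phi_f(x)\rangle$, plus a bias of size at most $\zeta$, plus centered $\frac12$-sub-Gaussian noise. Let $\Phi$ be the design matrix. Since $\Phi\Sigma^{-1}\Phi^\top\preceq I$, the biases contribute at most $\zeta\sqrt n$ to $\|\widehat\theta-\theta^*\|_\Sigma$. By Lemma C.1, with probability at least $1-e^{-L-j}$, at all times

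$$\|\widehat\theta-\theta^*\|_\Sigma\le\sqrt{\tfrac14d\iota_j+\tfrac12(L+j)}+\sqrt d+\zeta\sqrt n\le2\sqrt{(d+L)\iota_j}+\zeta\sqrt n.$$

The same bound holds for $(\bar\Sigma,\bar\theta)$. As $\tau_j^2n\le4d\iota_j$, every known pair satisfies

$$|\langle\bar\theta,\phi_f(x)\rangle-\mathbb P_xf|\le2^{-j-1}+(2\sqrt{d\iota_j}+1)\zeta\le2^{-j}.\qquad∎$$

### B.2. Proof of Lemma 6.2

**Correctness.** If $\zeta\le z$, some net point $\theta^\circ$ has $\|\mathbb P_x-P_x^{\theta^\circ}\|\le2z$ for all $x$. In each round that it plays, the conditional mean of the score favors $\theta^\circ$ by at least $3z-2z=z$. The score lies in an interval of length one. By Lemma C.2(i), a given opponent removes $\theta^\circ$ with probability at most $e^{-2Bz^2}$. By a union bound over the net, $\theta^\circ$ survives forever with probability at least $1-e^{-L-2l}$. The node is then correct.

**Number of feeds.** At the $n$-th feed, two survivors differ by more than $\rho$ on some test function $f$ at the fed pair $x$. Let $v_n$ be their difference and let $\psi_n=\phi_f(x)$, so that $\langle\psi_n,v_n\rangle>\rho$. These survivors have played fewer than $B$ rounds. Hence $|\langle\psi_i,v_n\rangle|\le6z$ for all but at most $B-1$ indices $i<n$.

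As in Russo & Van Roy (2013), we can greedily split the feeds into $B$ classes so that $|\langle\psi_i,v_n\rangle|\le6z$ whenever $i<n$ are in the same class.

We bound the size of a class with the tensor power trick (Alon, 2009; Barvinok, 2014). Let

$$\kappa=\frac\rho{6z},\qquad k=\Big\lceil\frac{800dz^2}{\rho^2}+\log_2\frac dz\Big\rceil,\qquad D=\binom{d+k-1}k.$$

Since $\rho\ge32z$, we have $\kappa^2\ge8e$. The choice of $k$ gives $\kappa^2\ge8ed/k$. Therefore

$$n_*:=4^kD\le\big(4e(1+d/k)\big)^k\le\kappa^{2k}.$$

Suppose a class has at least $n_*$ members, and renumber them from $1$. In the $D$-dimensional space of symmetric tensors, put

$$X_n=(\psi_n/\sqrt d)^{\otimes k},\qquad Y_n=\big(\sqrt d\,v_n/(6z)\big)^{\otimes k}.$$

Then $\|X_n\|_2\le1$ and $\|Y_n\|_2\le\bar Y:=(d/(3z))^k$. Moreover $\langle X_n,Y_n\rangle\ge\kappa^k$, and $|\langle X_i,Y_n\rangle|\le1$ for $i<n$.

With $\Gamma_n=\bar Y^{-2}I+\sum_{i<n}X_iX_i^\top$, we get $\|Y_n\|_{\Gamma_n}^2\le n$. By Cauchy–Schwarz, $\|X_n\|_{\Gamma_n^{-1}}^2\ge\kappa^{2k}/n\ge1$ for $n\le n_*$. So each of these members at least doubles the determinant, and the trace bound gives $2^{n_*}\le(1+n_*\bar Y^2/D)^D$. That is,

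$$2^{4^k}\le1+4^k\bar Y^2\le(d/z)^{2k}\le2^{2k^2},$$

which is false for every $k\ge1$. The node is thus fed at most $Bn_*\le B(4d)^k$ times. Finally, $\log B$ and $\log(4d)$ are $O(\iota_l)$, and $k=O(d4^{j-l}+\iota_l)$. ∎

### B.3. Proof of Lemma 6.3

We claim that $\mathcal P_t(x)$ has an element within $2\bar e_t^l(x)$ of $\mathbb P_x$. Chains $l$ and $J_t$ share their first $h_l$ nodes. If one of these does not know $x$, then $\mathcal P_t(x)=\mathcal P_t^l(x)\ni\mathbb P_x$. Otherwise $\bar e_t^l(x)=e_t^l(x)$, and the claim follows from (6.1).

For $x=(s,a)$ with $a$ optimal in $s$, the claim and (4.2) give

$$(V^*-V_t)(s)\le2H\bar e_t^l(x)+\gamma\mathbb P_x(V^*-V_t),\qquad W_t^l(s)\ge\bar e_t^l(x)+\gamma\mathbb P_xW_t^l.$$

Thus $F=V^*-V_t-2HW_t^l$ satisfies $\max F\le\gamma\max F$, so $F\le0$. ∎

### B.4. Proof of Lemma 6.4

We sum the errors over the bad steps, following Chen et al. (2022). Put $G_t=V_t(s_t)-V_t^\pi(s_t)$ and

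$$Z_t=H\sum_{l'}q_t^{l'}+H\max_{P\in\mathcal P_t(x_t)}\|P-\mathbb P_{x_t}\|+\|V_t-V_{t+1}\|_\infty\in[0,3H].$$

Equation (4.1) and the Bellman equation for $V_t^\pi$ give $G_t\le\mathbb E_t[Z_t+\gamma G_{t+1}]$. So $G_t\le Z_t+\xi_t+\gamma G_{t+1}$, where $\xi_t$ is a martingale difference with conditional range at most $5H$.

**Part I: Concentration.** Fix $g$ and $N\ge1$. Let $\mathcal T$ be the first $N$ steps with $G_t>\epsilon_0$, or all of them if there are fewer. The weights $\omega_t=\sum_{\tau\in\mathcal T,\,\tau\le t}\gamma^{t-\tau}$ are predictable, with $\omega_t\le H$ and $\sum_t\omega_t\le HN$. Iterating the last inequality gives

$$\sum_{t\in\mathcal T}G_t\le\sum_{n\ge0}\gamma^n\sum_{t\in\mathcal T}Z_{t+n}+\sum_t\omega_t\xi_t.\tag{B.1}$$

By Lemma C.2(i) and a union bound, with probability at least $1-e^{-L}$ the last sum is at most $4H^2\sqrt{N(L+g+2\log(2N))}$ for all $g$ and $N$.

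**Part II: The sum of $Z_t$ over any $N$ steps.** Let $\mathcal U$ be the set of nodes of depth at most $u$ on chains $l,l+1,\dots,\infty$. Let $l_u=\lceil u+\log_2\lambda_u\rceil$. Every chain of index at least $l_u$ begins with $u$ trunk nodes. So the branch nodes in $\mathcal U$ have levels in $[l,l_u)$, and $|\mathcal U|=O(\iota^2)$.

For $v\in\mathcal U$, let $j_v$ be its depth and $K_v$ its number of feeds. Let $R_v$ be its number of refreshes if it is a trunk node, and let $R_v=K_v$ otherwise. We treat the three terms of $Z_t$ in turn.

*Exploration.* Level $l'$ has at most $2^{l'}+1$ bins. So the exploration probabilities of the $N$ steps sum to at most

$$\sum_{l'\ge6}4^{-l'}(2^{l'}+1)\cdot2N^{1-1/p}\le N^{1-1/p}.$$

*Model error.* By (6.1), every $P\in\mathcal P_t(x_t)$ is within $2e_t^{J_t}(x_t)+2e_t^l(x_t)$ of $\mathbb P_{x_t}$. Each of these two $e$ values is either at most $2^{-u}$, or equal to $2\cdot2^{-j_v}$ for a node $v\in\mathcal U$ fed at step $t$. Using $\min\{N,K_v\}\le\sqrt{NK_v}$, the distances sum to at most

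$$4\cdot2^{-u}N+8\sum_v2^{-j_v}\sqrt{NK_v}.$$

*Drift.* At all but $l_u+\sum_vR_v$ steps, chains $J_t$ and $J_{t+1}$ have the same first $u$ nodes, with unchanged reports. Consider such a step and a pair $x$. If one of these nodes does not know $x$, then $\mathcal P_t(x)=\mathcal P_{t+1}(x)$. Otherwise both sets have diameter at most $2\cdot2^{-u}$, and by Line 2 both meet the set reported at depth $u$. Their elements are then within $6\cdot2^{-u}$ of each other. By contraction, $\|V_t-V_{t+1}\|_\infty\le6H^22^{-u}$. At the remaining steps the drift is at most $H$.

**Part III: Conclusion.** Suppose $N\le N^+$. We insert these bounds in (B.1) and use $10H^32^{-u}\le\epsilon_0/2$ to obtain

$$\frac{\epsilon_0N}{2H^2}\le N^{1-1/p}+8\sqrt N\sum_v2^{-j_v}\sqrt{K_v}+l_u+\sum_vR_v+4\sqrt{N(L+g+2\log(2N))}.$$

Solving for $N$,

$$N^+=\widetilde O\bigg(\Big(\frac{H^2}{\epsilon_0}\Big)^p+\frac{H^4}{\epsilon_0^2}\Big[L+\Big(\sum_v2^{-j_v}\sqrt{K_v}\Big)^2\Big]+\frac{H^2}{\epsilon_0}\sum_vR_v\bigg).$$

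Lemmas 6.1 and 6.2 give $\log(1+K_v)=\widetilde O(1+d4^{u-l})$ for all $v\in\mathcal U$, and $R_v\le K_v$. This proves the first claim. If $h_l\ge u$, then $\mathcal U$ contains only trunk nodes. Lemma 6.1 then gives $4^{-j_v}K_v=\widetilde O(d(d+L))$ and $R_v=\widetilde O(d)$, which proves the second. ∎

### B.5. Proof of Lemma 6.5

We drop the superscript $l$.

**Part I: One step.** If $\mathbb P_x\in\mathcal P_t^l(x)$ for the explorer's pair $x=(s_t,a_t^l)$, then (4.2) gives

$$W_t(s_t)\le3He_t(x)+\gamma\mathbb P_xW_t.\tag{B.2}$$

Now let $e_t(x_t)=2^{-j}$. The only node of chain $l$ that can be fed at step $t$ has depth $j+1$. So the data in (4.2) change only at pairs known to the first $j$ nodes. At such a pair, $\bar e$ changes by at most $2^{-j}$. On $\mathcal E$, the old and new sets both contain the true distribution and have diameter at most $2\cdot2^{-j}$. By contraction,

$$\|W_t-W_{t+1}\|_\infty\le3H^2e_t(x_t).\tag{B.3}$$

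**Part II: A recursion over scales.** Define

$$\eta_i=\frac1{14(i+1)^2},\qquad w_0=w,\qquad w_{i+1}=\frac{(1-4\eta_i)w_i}\gamma,\qquad\rho_i=\frac{\eta_iw_i}{3H^2}.$$

Since $4\sum_i\eta_i<1/2$, we have $\frac12w\gamma^{-i}\le w_i\le w\gamma^{-i}$. Because $\inf_i\eta_i\gamma^{-i}>0$, we can choose $C'_\gamma$ so that $\rho_i\ge2^{5-l}$ for all $i$. In particular, $\eta_iw_i\ge H2^{-l}$.

Let $n_i=\#\{t:W_t(s_t)\ge w_i\}$ and $K_i=\#\{t:e_t(x_t)>\rho_i\}$. At each step counted by $K_i$, chain $l$ feeds a node whose depth $j$ satisfies $2^{-j}>\rho_i/2$. Write $R=\sqrt d\,2^{-l}/w$. Lemmas 6.1 and 6.2 give

$$\log(1+K_i)=O_\gamma\big(\iota_l^2(1+(i+1)^4\gamma^{2i}R^2)\big).\tag{B.4}$$

Let $\mathcal T_i$ be the set of steps with $J_t\ge l$ whose bin is at least $\lfloor2^lw_i/H\rfloor$. It contains all steps counted by $n_i$, and its members have $W_t(s_t)\ge(1-\eta_i)w_i$. Let $I_t$ be the indicator that $t\in\mathcal T_i$ and that

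$$e_t(x_t)>\rho_i\quad\text{or}\quad W_t(s_{t+1})\ge(1-3\eta_i)w_i/\gamma.$$

If only the second alternative holds, (B.3) gives $W_{t+1}(s_{t+1})\ge w_{i+1}$. So on $\mathcal E$ we have $\sum_tI_t\le K_i+n_{i+1}$.

Suppose $t\in\mathcal T_i$ and the explorer's pair $x$ has $\mathbb P_x\in\mathcal P_t^l(x)$. Both conditions are determined by the history. The pair $x$ is played with probability at least $q_t^l$. If it is played and $e_t(x)>\rho_i$, then $I_t=1$. If $e_t(x)\le\rho_i$, then (B.2) gives $\mathbb P_xW_t\ge(1-2\eta_i)w_i/\gamma$. Since $W_t\le H$, the second alternative then has probability at least $\eta_iw_i/H\ge2^{-l}$. In both cases, $\mathbb E_tI_t\ge2^{-l}q_t^l$.

The set $\mathcal T_i$ is a union of whole bins, so its first $N$ members have $n_t^l\le N$. On $\mathcal E$, their values of $\mathbb E_tI_t$ therefore sum to at least $8^{-l}N^{1-1/p}$.

Apply Lemma C.2(ii) with failure probability $e^{-L-l-i-1}$. There are at most $l$ values of $w$, so the total failure probability over all $w$ and $i$ is at most $e^{-L}$. Outside this event,

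$$n_i^{1-1/p}\le2\cdot8^l\,(K_i+n_{i+1}+L+l+i+1).\tag{B.5}$$

**Part III: Solving the recursion.** Let $m\ge0$ be the least integer with $w\gamma^{-m}>2H2^{-h_l}$. Then $w_m>H2^{-h_l}$, so $n_m=0$. Also $m=O_\gamma(l)$. The maximality of $h_l$ gives $2^{-h_l}\le2\lambda_l2^{-l}$, so

$$1\le\gamma^{-i}\le24H\sqrt{\iota_l}\,R\qquad(0\le i<m).\tag{B.6}$$

Take logarithms in (B.5), and use (B.4) and $p/(p-1)=\gamma^{-\nu}$. For $i<m$ this gives

$$\log(1+n_i)\le\gamma^{-\nu}\log(1+n_{i+1})+O_\gamma\big(\iota_l^6(1+\gamma^{2i}R^2)\big).$$

Iterating from $n_m=0$,

$$\log(1+n_0)=O_\gamma(\iota_l^6)\sum_{i<m}\big(\gamma^{-\nu i}+R^2\gamma^{-(\nu-2)i}\big).$$

By (B.6), each summand is at most $\iota_l^{O_\gamma(1)}(1+R)^{\max\{2,\nu\}}$. ∎

## C. Auxiliary Lemmas

**Lemma C.1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\psi_n$ be predictable vectors, and let $\xi_n$ be conditionally centered and $\frac12$-sub-Gaussian. Put $\Sigma_n=I+\sum_{i\le n}\psi_i\psi_i^\top$. With probability at least $1-e^{-y}$, for all $n$,

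$$\Big\|\sum_{i\le n}\xi_i\psi_i\Big\|_{\Sigma_n^{-1}}^2\le\tfrac14\log\det\Sigma_n+\tfrac y2.$$

**Lemma C.2.** (i) (Azuma–Hoeffding) Suppose the martingale differences $\xi_t$ lie in predictable intervals of lengths $b_t$, with $\sum_tb_t^2\le v$ for a constant $v$. Then $\Pr(\sum_t\xi_t\ge y)\le e^{-2y^2/v}$.

(ii) Let $I_t\in[0,1]$ be determined by the history at time $t+1$. With probability at least $1-e^{-y}$, for all $n$,

$$\sum_{t\le n}\mathbb E_tI_t\le2\sum_{t\le n}I_t+2y.$$

*Proof of (ii).* By convexity, $\mathbb E_te^{-I_t}\le1-(1-e^{-1})\mathbb E_tI_t\le e^{-\mathbb E_tI_t/2}$. So $\exp\sum_{t\le n}(\frac12\mathbb E_tI_t-I_t)$ is a nonnegative supermartingale started at $1$, and Ville's inequality applies. ∎
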